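# How Much Does Non-Diagonal Scaling Help in Projected Quasi-Newton Methods for Nonnegative Least Squares?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projected quasi-Newton method of Kim, Sra and Dhillon for nonnegative least squares keeps one approximation of the inverse Hessian and scales the free gradient by a principal submatrix of it. We ask how much the off-diagonal entries of this matrix can gain. We measure gain by the condition number of the scaled problem on the optimal face, and assume full column rank and $n\ge3$ variables. Our main results cover the exact inverse Hessian, and every matrix that dominates it and is left unchanged by BFGS updates on the face.

In the worst case over right-hand sides, these matrices improve on the best diagonal scaling by a factor of at most $\pi^2(1-2/n)^{-2}$. The constant $\pi^2$ is sharp. On average over a uniformly random face, they improve on the diagonal of the inverse Hessian by a factor of at most $16\log_2(n+1)$. The order $\log n$ is sharp, even against the best diagonal scaling. We also give bounds for arbitrary scaling matrices, and show that the worst face condition number of the inverse Hessian is NP-hard to approximate within $\pi^2/4-\epsilon$.

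## 1 Introduction

Many estimation problems ask for the best fit of a linear model whose parameters cannot be negative. Given $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, the nonnegative least squares (NNLS) problem is

$$\text{minimize}\quad f(x)=\tfrac12\|Ax-b\|^2\qquad\text{subject to}\quad x\ge0. \tag{1.1}$$

Throughout, $A$ has full column rank, so the Hessian $H=A^TA$ is positive definite.

Kim, Sra and Dhillon [9] solve (1.1) by a projected quasi-Newton method, PQN-NNLS. It stores a single matrix $S$, which approximates $H^{-1}$. When $F$ is the set of free variables, it multiplies their gradient by the principal submatrix $S_{FF}$, so nothing has to be factorized when $F$ changes. The off-diagonal entries of $S$ are meant to remove the zigzagging of gradient projection.

However, Newton's direction on the face $F$ uses $(H_{FF})^{-1}$, which differs from $(H^{-1})_{FF}$. Near a solution with support $F$, the speed obtained with a given $S$ is governed by

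$$\kappa_F(S)=\frac{\lambda_{\max}(S_{FF}H_{FF})}{\lambda_{\min}(S_{FF}H_{FF})}. \tag{1.2}$$

The natural benchmark is $\kappa^*$, the least condition number of $DH$ over positive diagonal matrices $D$. We ask the following question.

> How much better than a diagonal matrix can $S$ be, when it is used only through its principal submatrices?

Without constraints, $S=H^{-1}$ gains the whole factor $\kappa^*$. With constraints, we show that it gains at most a constant in the worst case and a logarithm on average, for every $A$ with $n\geq 3$ columns.

### 1.1 Previous approaches

Earlier work falls into three groups.

The first group studies scaling on a face. The mismatch between $(H_{FF})^{-1}$ and $(H^{-1})_{FF}$ is well known [14], and van den Berg [4] avoids it by keeping a separate quasi-Newton model for the current face. Kružík and Horák [10] use $(H^{-1})_{FF}$ as a preconditioner and bound its condition number from above. The matrix Kantorovich inequality [11], applied after optimal column scaling, gives

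$$\lambda_{\max}\big((H^{-1})_{FF}H_{FF}\big)\le\frac{(\kappa^*+1)^2}{4\kappa^*}. \tag{1.3}$$

Such upper bounds leave open whether much larger gains occur for particular matrices.

The second group concerns optimal diagonal preconditioning. The number $\kappa^*$ can be computed by semidefinite programming, and fast algorithms are known [8, 13].

The third group supplies our tools. Tselishchev [17] proved that the unconditional constant of a Schauder frame controls its best rescaling. His constant is $2$; he notes that Gaussian variables improve it and raises the question of the best value. Our Lemma 4 is an inequality of this little Grothendieck type [12]. It can also be extracted from the matrix cube theorem of Ben-Tal and Nemirovski [3], and we do not claim it as new. Bounds of the same order as our Lemma 5 are known for Nyström approximation with uniform sampling [2].

### 1.2 Contributions

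Call $S$ *exact on $F$* if $S\succeq H^{-1}$ and $SHu=u$ for all $u$ supported in $F$. This includes $S=H^{-1}$. Such a matrix may depend on $F$, whereas the diagonal matrices against which we compare it do not. For $n\ge3$ we prove the following.

| Scaling | Criterion | Largest gain over diagonal scaling |
|---|---|---|
| Exact matrices | Worst face | $\pi^2(1-2/n)^{-2}$, with $\pi^2$ sharp |
| Exact matrices | Uniformly random face | $16\log_2(n+1)$, with the order sharp |
| Any one matrix, one step size for all faces | Worst face | $\pi^2$, sharp |
| Any one matrix, step size adapted to the face | Worst face | From $\kappa^*$ to order $\sqrt{\kappa^*}$, sharp |

To our knowledge, these comparisons, their sharpness, and the hardness result of Section 4.1 are new. The average-case result needs no optimization over diagonals: it suffices to delete the off-diagonal entries of $H^{-1}$.

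These are statements about condition numbers. They determine the worst-case local rate when the scaling matrix is stationary. While BFGS is still changing the matrix, they bound the condition number at each iteration, with a loss that depends on the accuracy of the matrix. They do not bound the cumulative rate of such a run.

### 1.3 Summary

Section 2 recalls the method and proves the comparisons. Section 3 constructs the problems that show sharpness and works out small examples. Section 4 treats computational hardness and lists open questions.

### Notation

We write $[n]=\{1,\dots,n\}$ and call a subset $F\subseteq[n]$ a face, with complement $Z$. The vectors supported in $F$ form $\mathbb R^F$, and $\Pi_F$ is the orthogonal projector onto them. The diagonal part of $M$ is $\operatorname{diag}(M)$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\langle X,Y\rangle=\operatorname{tr}(XY)$.

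The largest and smallest eigenvalues of $S_{FF}H_{FF}$ are $\Lambda_F(S)$ and $\lambda_F(S)$. For the empty face we set $\Lambda_F=1/\lambda_F=\kappa_F=0$. Under $\mathbb E_p$, each index belongs to $F$ independently with probability $p$. Thus $\mathbb E_{1/2}$ averages uniformly over faces.

## 2 Algorithms and Theory

### 2.1 Overview of the method

The method of [9] is as follows.

**Algorithm 1 (PQN-NNLS).** Choose $x^0\ge0$ and $S^0\succ0$. For $k=0,1,\dots$:

1. Let $g=\nabla f(x^k)$. Fix the variables with $x_i^k=0$ and $g_i>0$, and let $F$ index the others.
2. Choose $\alpha\in[0,1]$ and $\beta>0$ by a line search.
3. Set $x_F^{k+1}=(1-\alpha)x_F^k+\alpha\max\{0,\,x_F^k-\beta S^k_{FF}g_F\}$ and $x_Z^{k+1}=0$.
4. Obtain $S^{k+1}$ by the BFGS update with $u^k=x^{k+1}-x^k$ and $w^k=Hu^k$.

We record three elementary facts. First, both $\Lambda_F(S)$ and $\lambda_F(S)$ are monotone in $S$, and

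$$\Lambda_F(S)=\|H^{1/2}\Pi_FS\Pi_FH^{1/2}\|. \tag{2.1}$$

Second, if $D$ is diagonal, then $\Lambda_F(D)$ and $\lambda_F(D)$ are the extreme values of $v^THv/v^TD^{-1}v$ on $\mathbb R^F\setminus\{0\}$. Hence the full face is the worst one for $D$, and $\kappa^*=\min_D\max_F\kappa_F(D)$.

Third, define

$$K_F=\|H^{1/2}\Pi_FH^{-1/2}\|,\qquad K=\max_FK_F.$$

By (2.1), $K_F^2=\Lambda_F(H^{-1})$. Since $(H^{-1})_{FF}\succeq(H_{FF})^{-1}$, every nonempty face satisfies

$$\lambda_F(H^{-1})\ge1,\qquad\kappa_F(H^{-1})\le K_F^2. \tag{2.2}$$

### 2.2 Implementation details

#### 2.2.1 Line Search

Every face is optimal for some right-hand side. Choose $x^*\ge0$ with support $F$ and $\mu\ge0$ with support $Z$, and put $b=A(x^*-H^{-1}\mu)$. Then $\nabla f(x^*)=\mu$, so $x^*$ is a strictly complementary solution.

Let $x^0\in\mathbb R^F$ be close to $x^*$, and suppose that $S^k=S$ is constant. The limited minimization rule of [9] fixes $\beta$ and minimizes over $\alpha$. If $\beta\ge1/\lambda_F(S)$, Algorithm 1 is then preconditioned steepest descent on the face, with exact line search. Each step multiplies $\|A(x^k-x^*)\|$ by at most

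$$\frac{\kappa_F(S)-1}{\kappa_F(S)+1}. \tag{2.3}$$

This classical bound [6, §1.3] is attained at every step from a suitable start. It suffices to take $x^0-x^*$ proportional to $v_1/\sqrt{\lambda_F}+v_2/\sqrt{\Lambda_F}$, where $v_1,v_2$ are the corresponding $H$-normalized eigenvectors. The worst-case number of iterations per digit is therefore of order $\kappa_F(S)$.

#### 2.2.2 Gradient Scaling

For $\gamma\ge1$, call $S$ **$\gamma$-accurate on $F$** if

$$S\succeq H^{-1}\qquad\text{and}\qquad(HSH)_{FF}\preceq\gamma H_{FF}.$$

The case $\gamma=1$ is exactness on $F$. Any $S\succ0$, after division by $\lambda_{[n]}(S)$, is $\kappa_{[n]}(S)$-accurate on every face. The default choice $S^0=I$ satisfies $S^0\succeq H^{-1}$ whenever all singular values of $A$ are at least one.

**Lemma 1 (BFGS on a face).** *Let $S^0\succeq H^{-1}$, and update $S^k$ by BFGS along nonzero steps $u^k$.*

*(a) $S^k\succeq H^{-1}$ for all $k$.*

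*(b) If $S^k$ is $\gamma$-accurate on $F$ and $u^k\in\mathbb R^F$, then $S^{k+1}$ is $\gamma$-accurate on $F$.*

*(c) $S^k$ is unchanged by every step in $\mathbb R^F$ if and only if it is exact on $F$.*

*(d) Suppose that, for some $\ell$ and all large $k$, each unit vector of $\mathbb R^F$ is a combination of the vectors $u^j/\|u^j\|$, $k\le j\le k+\ell$, with uniformly bounded coefficients. Then $S^k$ is $\gamma_k$-accurate on $F$ with $\gamma_k\to1$.*

*Proof.* Put $E^k=H^{1/2}S^kH^{1/2}-I$, $z_k=H^{1/2}u^k/\|H^{1/2}u^k\|$ and $V=H^{1/2}\mathbb R^F$. In these coordinates the BFGS update has the standard form

$$E^{k+1}=(I-z_kz_k^T)E^k(I-z_kz_k^T).$$

Accuracy means that $E^k\succeq0$ and that $y^TE^ky\le(\gamma-1)\|y\|^2$ on $V$. Part (a) is immediate. Part (b) holds because $I-z_kz_k^T$ is a contraction that preserves $V$. Part (c) holds because $E^{k+1}=E^k$ exactly when $E^kz_k=0$.

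The update is an orthogonal projection in the Frobenius inner product, so the squared norms of $E^{k+1}-E^k$ are summable. Since $E^{j+1}z_j=0$, it follows that $E^kz_j\to0$ for $k\le j\le k+\ell$. Under the hypothesis of (d), $E^k$ therefore tends to zero on $V$. ∎

Thus exact matrices are the states at which the update on a face comes to rest. With $F=[n]$, part (d) also applies to the proposal in [9, §4.1] to retain $S$ across many right-hand sides: if the steps keep spanning $\mathbb R^n$ in this sense, then $S^k\to H^{-1}$.

### 2.3 Convergence rates

The argument has four ingredients. Lemma 2 bounds $\kappa_F$ from below by $K_F^2$ on large faces, and Lemma 3 shows that large faces nearly attain $K$. Lemma 4 compares $K$ with $\kappa^*$. Lemma 5 shows that fixing a random set of variables removes the small eigenvalues left by diagonal scaling. Theorems 1 to 3 then follow.

**Lemma 2 (Accurate matrices).** *If $S$ is $\gamma$-accurate on $F$ and $|F|>n/2$, then $\kappa_F(S)\ge K_F^2/\gamma$.*

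*Proof.* Monotonicity gives $\Lambda_F(S)\ge K_F^2$. Since $|Z|<|F|$, there is a nonzero $u\in\mathbb R^F$ with $(Hu)_Z=0$. For $w=Hu$ we have $w\in\mathbb R^F$ and $w_F=H_{FF}u_F$. Therefore

$$\lambda_F(S)\le\frac{w_F^TS_{FF}w_F}{w_F^T(H_{FF})^{-1}w_F}=\frac{u^THSHu}{u^THu}\le\gamma.\qquad∎$$

**Lemma 3 (Large faces).** *If $n\ge3$, then $\max_{|F|>n/2}K_F\ge(1-2/n)K$.*

*Proof.* The matrix $P_F=H^{1/2}\Pi_FH^{-1/2}$ is idempotent. Every idempotent $P\ne0,I$ satisfies $\|P\|=\|I-P\|$ [15]. Hence $K_F=K_Z$ for $0<|F|<n$, and only faces with $|F|=n/2$ remain.

For such a face, the average of $P_{F\cup\{i\}}$ over $i\in Z$ is $T=(1-c)P_F+cI$, where $c=2/n$. Choose a unit vector $v\perp\ker P_F$ with $\|P_Fv\|=K_F$. Since $v-P_Fv\in\ker P_F$, we have $v^TP_Fv=1$. Thus

$$\|Tv\|^2=(1-c)^2K_F^2+2c(1-c)+c^2\ge(1-c)^2K_F^2.$$

Some $P_{F\cup\{i\}}$ therefore has norm at least $(1-c)K_F$. ∎

**Lemma 4 (Gaussian rounding).** $\kappa^*\le\pi^2K^2$.

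*Proof.* Let $0<t<\kappa^*$. No diagonal matrix $E$ satisfies $H\prec E\prec tH$. Separate the affine space $\{(E-H,\,tH-E):E\text{ diagonal}\}$ from the cone of pairs of positive definite matrices. This gives $X,Y\succeq0$, not both zero, such that

$$\langle X,E-H\rangle+\langle Y,tH-E\rangle\le0\qquad\text{for all diagonal }E.$$

Consequently $\operatorname{diag}(X)=\operatorname{diag}(Y)$ and $\langle X,H\rangle\ge t\langle Y,H\rangle>0$.

Let $\xi\sim N(0,X)$ and $\eta\sim N(0,Y)$ be independent, and set $v_i=|\eta_i|\operatorname{sign}(\xi_i)$. When $X_{ii}>0$,

$$\mathbb E[v_i\xi_j]=\sqrt{\frac{2Y_{ii}}{\pi}}\cdot\sqrt{\frac2\pi}\,\frac{X_{ij}}{\sqrt{X_{ii}}}=\frac2\pi X_{ij}.$$

When $X_{ii}=0$, both $\mathbb E[v_i\xi_j]$ and $X_{ij}$ vanish.

For each outcome, $v=(\Pi_F-\Pi_Z)\eta$ for some $F$. Hence $\|H^{1/2}v\|\le2K\|H^{1/2}\eta\|$. By the Cauchy–Schwarz inequality,

$$\frac2\pi\langle X,H\rangle=\mathbb E[v^TH\xi]\le2K\langle Y,H\rangle^{1/2}\langle X,H\rangle^{1/2}.$$

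So $t\le\pi^2K^2$. Let $t$ increase to $\kappa^*$. ∎

**Lemma 5 (Random fixing).** *Let $D=\operatorname{diag}(H^{-1})$ and $0<p<1$. Then*

$$\mathbb E_p\big[p^{-1/\lambda_F(D)}\big]\le n+1,\qquad\text{and hence}\qquad\mathbb E_p\Big[\frac1{\lambda_F(D)}\Big]\le\frac{\log(n+1)}{\log(1/p)}.$$

*Proof.* Replace $H$ by $D^{1/2}HD^{1/2}$, so that $D=I$. Write $H^{-1}=B^TB$, where $B$ is square with unit columns $b_i$. Put $a=\log(1/p)$ and, for $\theta>0$,

$$X_i=(a-\theta\,1_{\{i\notin F\}})\,b_ib_i^T.$$

For nonempty $F$, choose a unit vector $v\in\mathbb R^F$ with $v^THv=\lambda_F(I)$, and let $w=B^{-T}v$. Then $b_i^Tw=v_i$ and $\|w\|^2=\lambda_F(I)$. Since $v_i=0$ for $i\notin F$, we get $w^T(\sum_iX_i)w=a$. Therefore

$$\operatorname{tr}\exp\Big(\sum_iX_i\Big)\ge e^{a/\lambda_F(I)}.$$

For independent bounded random symmetric matrices, Tropp's inequality [16, Lemma 3.4] states that

$$\mathbb E\operatorname{tr}\exp\Big(\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb E\,e^{X_i}\Big).$$

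Each $b_ib_i^T$ is a projector and $pe^a=1$, so

$$\log\mathbb E\,e^{X_i}=\log\big(1+(1-p)e^{a-\theta}\big)\,b_ib_i^T.$$

This tends to zero as $\theta\to\infty$. Thus the nonempty faces contribute at most $n$ to the first expectation, and the empty face contributes at most $1$. The second bound follows from Jensen's inequality. ∎

**Theorem 1 (Worst face).** *Let $n\ge3$. For each face $F$, let $S^F$ be $\gamma$-accurate on $F$. Then*

$$\max_F\kappa_F(S^F)\ge\frac{(1-2/n)^2}{\gamma\,\pi^2}\,\kappa^*.$$

*Proof.* By Lemmas 2 and 3, the left side is at least $(1-2/n)^2K^2/\gamma$. Apply Lemma 4. ∎

**Corollary 1 (Starting from the exact inverse).** *Let $n\ge3$. Run Algorithm 1 with $S^0=H^{-1}$ and the limited minimization rule with $\beta\ge1$. There are $b$ and $x^0\ne x^*$ for which every step multiplies $\|A(x^k-x^*)\|$ by exactly $(\kappa-1)/(\kappa+1)$, where $\kappa\ge(1-2/n)^2\kappa^*/\pi^2$.*

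*Proof.* By Lemma 1(c), $S^k=H^{-1}$ for all $k$. Apply (2.2) and (2.3) on the face supplied by Theorem 1. ∎

The face in Theorem 1 might be rare. The next theorem shows that averaging over faces changes the conclusion only by a logarithm.

**Theorem 2 (Random face).** *Let $n\ge3$ and $D=\operatorname{diag}(H^{-1})$. For each face $F$, let $S^F$ be $\gamma$-accurate on $F$, and put $\bar\kappa=\mathbb E_{1/2}\,\kappa_F(S^F)$. Then*

$$\mathbb E_{1/2}\,\kappa_F(D)\le16\gamma\,\bar\kappa\,\log_2(n+1).$$

*Moreover, for every $t\ge0$, a uniformly random face satisfies $\kappa_F(D)\le16\gamma\bar\kappa\,(\log_2(n+1)+t)$ with probability at least $1-2^{-t}$.*

*Proof.* Let $\mathcal L$ be the event $|F|>n/2$. Define

$$q=\Pr(1\in F,\ 2\in F,\ \mathcal L),\qquad q'=\Pr(1\in F,\ 2\notin F,\ \mathcal L).$$

Comparing entries gives

$$\mathbb E_{1/2}\big[1_{\mathcal L}\,\Pi_FH^{-1}\Pi_F\big]=qH^{-1}+q'D\succeq q'D.$$

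Now $4q'$ is the probability that a binomial variable with parameters $(n-2,\frac12)$ exceeds its mean. This probability is $\frac12$ for odd $n$ and at least $\frac14$ for even $n\ge4$. So $q'\ge1/16$.

By (2.1), convexity of the norm, and Lemma 2,

$$\Lambda_{[n]}(D)\le16\,\mathbb E_{1/2}\big[1_{\mathcal L}K_F^2\big]\le16\gamma\bar\kappa.$$

Since $D$ is diagonal, $\kappa_F(D)\le\Lambda_{[n]}(D)/\lambda_F(D)$. Lemma 5 with $p=\frac12$ gives the expectation bound. Together with Markov's inequality, it also gives the tail bound. ∎

**Remark.** The uniform distribution arises when the columns of $A$ are multiplied by independent random signs, as in the sign-invariant model of [1].

Indeed, fix $b$ outside the finitely many hyperplanes on which an entry of some $A_F^+b$ or $A_Z^T(A_FA_F^+b-b)$ vanishes. Here $A_F$ consists of the columns in $F$, and $A_F^+$ is its pseudoinverse. The face $F$ is optimal exactly when the column signs agree with the signs of these two vectors. So each face occurs for exactly one sign pattern. Sign changes do not affect $K_F$, $D$ or $\kappa_F(D)$. Theorem 2 thus applies to every $A$ and almost every $b$, averaged over the $2^n$ orthants.

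We now drop all assumptions on $S$. The ratio in part (a) below replaces $\kappa_F$ in (2.3) when one constant step size must serve all faces.

**Theorem 3 (Arbitrary scaling).** *Let $S\succ0$ and $D=\operatorname{diag}(S)$.*

*(a) With $F$ ranging over nonempty faces,*
$$\frac{\max_F\Lambda_F(S)}{\min_F\lambda_F(S)}\ge K^2\ge\frac{\kappa^*}{\pi^2}.$$
*The first inequality is an equality for $S=H^{-1}$.*

*(b) If $n\ge3$, then $\max_F\kappa_F(S)\ge(1-2/n)\sqrt{\kappa^*}/\pi$.*

*(c) If $0<p<q\le1$, then*
$$\mathbb E_p\,\kappa_F(D)\le\frac{\log(n+1)}{p(1-p)\log(q/p)}\;\mathbb E_p\big[\Lambda_F(S)\big]\;\mathbb E_q\Big[\frac1{\lambda_F(S)}\Big].$$

*Proof.* (a) Since $S\succeq\lambda_{[n]}(S)H^{-1}$, we have $\Lambda_F(S)\ge\lambda_{[n]}(S)K_F^2$. Use Lemma 4 for the second inequality and (2.2) for the equality case.

(b) Let $\chi=\max_F\kappa_F(S)$. A multiple of $S$ is $\chi$-accurate on every face. Theorem 1 with $\gamma=\chi$ gives $\chi^2\ge(1-2/n)^2\kappa^*/\pi^2$.

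(c) We have $\mathbb E_p[\Pi_FS\Pi_F]=p^2S+p(1-p)D$. By (2.1),

$$\Lambda_{[n]}(D)\le\frac{\mathbb E_p\,\Lambda_F(S)}{p(1-p)}.$$

Generate $F$ in two stages. First draw $G$ with density $q$, then keep each element of $G$ with probability $p/q$. For nonempty $G$ we have $S_{GG}\succeq\lambda_G(S)(H_{GG})^{-1}$, and therefore

$$D_{GG}\succeq\lambda_G(S)\operatorname{diag}\big((H_{GG})^{-1}\big).$$

Lemma 5, applied to $H_{GG}$, yields

$$\mathbb E\Big[\frac1{\lambda_F(D)}\,\Big|\,G\Big]\le\frac{\log(n+1)}{\lambda_G(S)\log(q/p)}.$$

Average over $G$ and use $\kappa_F(D)\le\Lambda_{[n]}(D)/\lambda_F(D)$. ∎

Part (c) covers faces of any fixed density. Its price is that the smallest eigenvalue for $S$ is measured on somewhat denser faces, and separately from the largest.

### 2.4 Relationship to Other Methods

#### 2.4.1 Diagonally scaled gradient projection

Projection onto the orthant is nonexpansive in every diagonal norm. With an optimal diagonal matrix $D$ and the best constant step size, gradient projection therefore contracts the error in the $D^{-1}$-norm by $(\kappa^*-1)/(\kappa^*+1)$. This holds for every $b$ and from every feasible start. By Corollary 1, Algorithm 1 supplied with $H^{-1}$ improves this worst-case iteration count by at most a constant factor, even locally.

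#### 2.4.2 The projected Newton method

The projected Newton method of Bertsekas [5] can use $(H_{FF})^{-1}$, which gives condition number $1$ on every face. Our bounds do not restrict it. They show what is lost when a linear solve on the current face is replaced by extracting a submatrix.

## 3 Examples

### 3.1 Extremal problems

The extremal problems come from one construction.

**Lemma 6 (Two orthogonal factors).** *Let $B_1,B_2$ have $n$ columns and satisfy $B_1B_2^T=0$. Put $C_j=B_j^TB_j$ and, for $L>0$,*

$$H=(I+LC_1)(I+LC_2)^{-1}.$$

*Then $H$ is symmetric positive definite, $H\succeq LC_1$, and $H^{-1}\succeq LC_2$. For every face,*

$$0\le K_F-L\|B_1\Pi_FB_2^T\|\le1+\sqrt L\,(\|B_1\|+\|B_2\|). \tag{3.1}$$

*Proof.* The matrices $C_1,C_2$ have orthogonal ranges. Diagonalizing them together gives $H\succ0$ and

$$LC_1\preceq H\preceq I+LC_1,\qquad LC_2\preceq H^{-1}\preceq I+LC_2.$$

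The norm $\|M\Pi_FN^T\|$ depends only on $M^TM$ and $N^TN$, and is monotone in both. Taking $M=\sqrt LB_1$ and $N=\sqrt LB_2$ gives the lower bound. Stacking an identity matrix on each of them, and bounding the four blocks separately, gives the upper bound. ∎

We use the following special case twice. Let $B\in\mathbb R^{d\times N}$ have columns $b_1,\dots,b_N$, and put

$$\nu=\max_{\|u\|=1}\|B^Tu\|_1.$$

Index $n=2N^2$ variables by triples $(i,j,\sigma)\in[N]^2\times\{\pm1\}$. Let the corresponding columns of $B_1$ and $B_2$ be $b_i$ and $\sigma b_j$. Then $B_1B_2^T=0$, and

$$u^TB_1\Pi_FB_2^Tv=\sum_{(i,j,\sigma)\in F}\sigma\,(u^Tb_i)(v^Tb_j).$$

The best $F$ selects the positive terms and gives $\|B^Tu\|_1\|B^Tv\|_1$. Hence

$$\max_F\|B_1\Pi_FB_2^T\|=\nu^2. \tag{3.2}$$

**Theorem 4 (Sharpness).**

*(a) For every $\epsilon>0$ there are Hessians of arbitrarily large order with*
$$\kappa^*\ge(\pi^2-\epsilon)K^2\ge(\pi^2-\epsilon)\max_F\kappa_F(H^{-1}).$$

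*(b) For infinitely many $n$ there is a Hessian such that every positive diagonal $D$ satisfies*
$$\mathbb E_{1/2}\,\kappa_F(D)\ge\tfrac14\log_2 n\cdot\mathbb E_{1/2}\,\kappa_F(H^{-1}).$$

*Proof.* (a) Use the special case above with unit vectors $b_i$. For every positive diagonal $D$,

$$\Lambda_{[n]}(D)\ge L\|B_1DB_1^T\|\ge\frac{L\operatorname{tr}D}{d},\qquad\frac1{\lambda_{[n]}(D)}\ge L\|B_2D^{-1}B_2^T\|\ge\frac{L\operatorname{tr}D^{-1}}{d}.$$

Since $\operatorname{tr}D\cdot\operatorname{tr}D^{-1}\ge n^2$, we obtain $\kappa^*\ge4L^2N^4/d^2$. By (3.1) and (3.2), $K/L\to\nu^2$ as $L\to\infty$. Thus

$$\liminf_{L\to\infty}\frac{\kappa^*}{K^2}\ge\frac4{\big(d\,\nu^2/N^2\big)^2}.$$

As in the classical example for the little Grothendieck inequality [12], draw the $b_i$ independently and uniformly from the unit sphere. Let $m_d$ be the expected modulus of one coordinate. The law of large numbers holds uniformly in $u$, by compactness and the Lipschitz dependence on $u$. So $\nu/N\to m_d$ almost surely as $N\to\infty$. Finally, $d\,m_d^2\to2/\pi$ as $d\to\infty$, and the right side tends to $\pi^2$. The second inequality in (a) is (2.2).

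(b) Let $r\ge2$ be even. Split $n=rg$ variables into $g=2^{r+1}$ groups of size $r$. Let the rows of $B_2$ be the indicator vectors of the groups. Let $B_1$ be one row of signs $\pm1$ that sums to zero on each group. Then $B_1B_2^T=0$.

For uniformly random $F$, each of the $g$ entries of $B_1\Pi_FB_2^T$ has mean zero and variance $r/4$. By (2.2) and (3.1),

$$\mathbb E_{1/2}\,\kappa_F(H^{-1})\le(1+o(1))\,\frac{L^2n}4\qquad(L\to\infty). \tag{3.3}$$

Now normalize $D$ to have trace one, and write $\delta(G)=\sum_{i\in G}D_{ii}$. Since $H\succeq LC_1$, we have $\Lambda_F(D)\ge L\,\delta(F)$.

Suppose that $F$ contains a whole group $G$, with indicator vector $v$. Then $Hv=v/(1+Lr)$, so $v^THv\le1/L$. Also $v^TD^{-1}v\ge r^2/\delta(G)$. Hence

$$\lambda_F(D)\le\frac{\delta(G)}{Lr^2}.$$

At least $g/2=2^r$ groups have $\delta(G)\le2/g$. Let $\mathcal A$ be the event that $F$ contains one of these groups. Then

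$$\Pr(\mathcal A)\ge1-(1-2^{-r})^{2^r}\ge1-1/e,$$

and on $\mathcal A$ we have $\kappa_F(D)\ge\frac12L^2rn\,\delta(F)$. Adding an index to $F$ preserves $\mathcal A$, so $\Pr(i\in F,\ \mathcal A)\ge\frac12\Pr(\mathcal A)$ for every $i$. Therefore

$$\mathbb E_{1/2}\,\kappa_F(D)\ge(1-1/e)\,r\,\frac{L^2n}4.$$

Compare this with (3.3). For large $L$, chosen independently of $D$, the ratio is at least $r/2$. Finally, $\log_2n=r+1+\log_2r\le2r$. ∎

### 3.2 Small problems

**The square root in Theorem 3(b) is attained.** For $0<\rho<1$, let

$$H=H_0\oplus I_{n-2},\qquad H_0=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}.$$

Here $K=(1-\rho^2)^{-1/2}$. Take $S=H_0^{-1}\oplus KI_{n-2}$. On each face the eigenvalues of $S_{FF}H_{FF}$ lie in $\{1,K\}$ or in $\{K,K^2\}$. Thus $\max_F\kappa_F(S)=K$. By (1.3), $K\le\sqrt{\kappa^*}$, and $K\to\infty$ as $\rho\to1$.

**The off-diagonal entries can do unbounded harm.** Let $H=I+(L-1)\mathbf 1\mathbf 1^T/n$ with $0<L<1$, and let $|F|=n/2\ge2$. Both $H_{FF}$ and $(H^{-1})_{FF}$ act as the identity on vectors that sum to zero. On the constant vector they have eigenvalues $(1+L)/2$ and $(1+1/L)/2$. Hence

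$$\kappa_F(H^{-1})=\frac{(1+L)^2}{4L},\qquad\kappa_F\big(\operatorname{diag}(H^{-1})\big)=\frac2{1+L}<2.$$

For $L=10^{-4}$, deleting the off-diagonal entries lowers the condition number from about $2500$ to below $2$.

**Convergence from $S^0=I$ need not be superlinear.** Let $H=\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$, let the optimal face be $F=\{1\}$ with strict complementarity, and start on that face near, but not at, the solution. Use the Armijo rule of [9] with initial step $1$, step halving, and acceptance parameter $\tau\le\frac14$. A step $\beta$ is accepted exactly when $3\beta S_{11}\le2(1-\tau)$.

The first step is $\beta=\frac12$, after which

$$S^1=\begin{pmatrix}4/9&-1/3\\-1/3&1\end{pmatrix}.$$

This matrix is exact on $F$, so it never changes again. Every later step has $\beta=1$ and multiplies the error by $1-3\cdot\frac49=-\frac13$. The superlinear convergence announced in the abstract of [9] therefore does not hold in general.

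## 4 Discussion and Future work

Scaling by principal submatrices is attractive because it needs no work when the free set changes. For the inverse Hessian and the other exact matrices, the resulting condition numbers are at best a constant factor better than diagonal scaling in the worst case, and a logarithmic factor better on average.

Large gains remain possible on particular faces. For example, $\kappa_F(H^{-1})=1$ whenever $H_{FZ}=0$. Our results also do not bound conjugate gradient iterations on a face, which can exploit clustered eigenvalues.

### 4.1 Extensions

For $n\ge3$, Theorem 1, (1.3) and (2.2) give

$$\Big(1-\frac2n\Big)^2\frac{\kappa^*}{\pi^2}\le\max_F\kappa_F(H^{-1})\le\frac{\kappa^*+3}4.$$

Thus one semidefinite program estimates this maximum over $2^n$ faces within a ratio that tends to $\pi^2/4$ as $n$ and $\kappa^*$ grow. Unless P = NP, no polynomial-time algorithm achieves a smaller ratio.

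**Theorem 5 (Hardness).** *For every $\epsilon>0$, it is NP-hard to approximate $\max_F\kappa_F(H^{-1})$ within a factor $\pi^2/4-\epsilon$, given a rational positive definite matrix $H$.*

*Proof.* Briët, Regev and Saket [7, Theorem 1.3] proved that it is NP-hard to approximate $\nu=\max_{\|u\|=1}\|B^Tu\|_1$ within any constant factor smaller than $\sqrt{\pi/2}$.

Given a rational $B\ne0$, scale it so that its largest entry has modulus one. Append zero columns until $N$ exceeds a sufficiently large constant. Then $\nu\ge\max\{1,\|B\|\}$. Form $B_1,B_2$ as for (3.2), and form $H$ as in Lemma 6 with $L=N^2$. This takes polynomial time.

Since $\|B_1\|=\|B_2\|=\sqrt{2N}\,\|B\|$, equations (3.1) and (3.2) give $K=(1+O(N^{-1/2}))L\nu^2$. By Lemmas 2 and 3 and (2.2),

$$\max_F\kappa_F(H^{-1})=\big(1+O(N^{-1/2})\big)L^2\nu^4.$$

An approximation within $\pi^2/4-\epsilon$ would therefore approximate $\nu$ within a constant factor smaller than $\sqrt{\pi/2}$. ∎

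Theorem 4(a) also bears on the question in [17, §2.6]. The columns of $H^{1/2}$ and $H^{-1/2}$ form a biorthogonal system with real unconditional constant at most $2K$. After any reciprocal rescaling, the larger of the two Bessel bounds is at least $\sqrt{\kappa^*}$. So, over the reals, the constant in the rescaling theorem of [17] cannot be smaller than $\pi/2$, even for bases.

### 4.2 Future Work

Three questions remain. The first is the cumulative rate of a BFGS run whose steps do not span the optimal face, so that Lemma 1(d) does not apply. The second is whether a bound like Theorem 3(c) holds with $q=p$. The third is the best constant in front of the logarithm in Theorem 2.
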